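# THE ALMOST EVERYWHERE GROWTH EXPONENT OF KUHN-TUCKER MULTIPLIER ESTIMATES UNDER UNEQUAL PENALTIES

Claude

*Autonomous unpublished manuscript*

## Introduction

When a nonlinear program on $E^n$ is solved by Courant's penalty method [1], each constraint violation, multiplied by its penalty constant, is an estimate of a Kuhn-Tucker multiplier. Beltrami's constructive proof of the multiplier rule [2] rests on the fact that under a regularity assumption these estimates remain bounded, however unequally the constants tend to infinity. The rule itself is known to hold without that assumption for almost every right-hand side of a system of inequalities [3]. We ask how much of the construction survives in that generality. The answer is that the estimates can grow like the power $(m-1)/2m$ of the ratio between the largest and smallest constants and, apart from a logarithm, no faster. Throughout, there are $m\ge2$ inequality constraints, the objective is coercive, and the penalized functions are minimized globally.

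Sections 2 and 3 fix the notation and recall the classical bound, whose exponent is $1/2$. In section 4 we lower the exponent to $(m-1)/2m$ at almost every right-hand side, for lower semi-continuous data. The bound carries a factor logarithmic in the largest constant. If the constants are powers of two, a power of that logarithm is itself a bound. We also bound the Hausdorff dimension of the right-hand sides at which any faster power growth occurs. Sections 5 and 6 construct, whenever $n>mr$, one $C^r$ program and one sequence of penalty matrices which attain the exponent and all of the dimension bounds. Section 7 gives two criteria for the estimates to be bounded almost everywhere. If $n>2r$, a sequence of penalty matrices has this property for all $C^r$ programs exactly when its condition numbers are bounded. All sequences have it for all $C^r$ programs exactly when $n\le r+1$.

The closest earlier result is Clarke's theorem that almost every right-hand side is calm [3], from which the exponent $1/2$ follows. Spingarn and Rockafellar [4] obtain regularity almost everywhere from Sard's theorem when the constraints are $C^n$, and Bolte, Hochart and Pauwels [5] treat definable constraints. At a fixed right-hand side, boundedness of the related augmented Lagrangian estimates has been proved under qualifications weaker than that of [2]; see [6] and [7]. We know of no earlier almost everywhere bound with exponent below $1/2$ that holds uniformly in the penalty matrix without such hypotheses.

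Three devices are borrowed: Moreau's quadratic envelope [8], the nested constructions of Whitney [9] and Kaufman [10], and the Jarník-Eggleston sets of well approximable numbers, as presented in [11].

## 2. The Multiplier Estimates

A *program* consists of real lower semi-continuous functions $f,g_1,\dots,g_m$ on $E^n$, where $m\ge2$ and $f(x)\to+\infty$ as $\|x\|\to\infty$. It is a $C^r$ program if these functions are $C^r$; here $r$ is always a positive integer. Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, $t_+=\max(t,0)$, and logarithms are to base 2.

For a right-hand side, or *level*, $c\in E^m$ we minimize $f$ subject to $g\le c$. Let $\mathcal C$ be the set of feasible levels and $v(c)$ the minimum value. If $c\in\mathcal C$ and $c'\ge c$, then $c'\in\mathcal C$ and $v(c')\le v(c)$.

A *penalty matrix* $K$ is a diagonal matrix with entries $k_j\ge1$. We write
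$$\bar k=\max_j k_j,\qquad \underline k=\min_j k_j,\qquad \kappa=\bar k/\underline k .$$
A *schedule* is a sequence of penalty matrices along which $\underline k\to\infty$. It need not be monotone. Given $c\in\mathcal C$ and $K$, let $x$ be any global minimizer of
$$f+\tfrac12\sum_j k_j(g_j-c_j)_+^2 ,\tag{1}$$
and put
$$e_j=(g_j(x)-c_j)_+,\qquad \lambda_j=k_je_j,\qquad \Pi=\tfrac12\sum_jk_je_j^2 .$$
The vector $\lambda$ is the *estimate*. For $C^1$ data it satisfies
$$\nabla f(x)+\sum_j\lambda_j\nabla g_j(x)=0.\tag{2}$$
All of our bounds on $\lambda$, upper and lower, hold for every choice of $x$.

This is the setting of the coercive case of theorem 1 in [2]. We do not add the term $\|x-x^0\|^2$ used there to single out a solution $x^0$ already known. If every solution admits a direction in which all active constraints have negative derivative, the argument for theorem 4 of [2] shows that $\lambda$ is bounded along every schedule.

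The minimum of (1) is at most $v(c)$, and $g(x)\le c+\|e\|\mathbf 1$. Therefore
$$\Pi\le v(c)-f(x)\le v(c)-v(c+\|e\|\mathbf 1).\tag{3}$$
Call $c$ *calm* if $v(c)-v(c+\varepsilon\mathbf 1)\le L\varepsilon$ for some $L$ and all $\varepsilon>0$. At a calm level (3) gives $\|e\|\le2L/\underline k$. Since $\|\lambda\|^2\le2\bar k\Pi$, we obtain
$$\Pi\le 2L^2/\underline k,\qquad \|\lambda\|\le 2L\kappa^{1/2}.\tag{4}$$
This is the bound to be improved.

## 3. A Lemma on Monotone Functions

The following is a standard covering argument. With $W=v$ and $\alpha=1$ it gives Clarke's result that almost every feasible level is calm.

**Lemma 1** Let $W$ be a real nonincreasing function on $\mathcal C$, bounded below, and let $0<\alpha\le1$. For every $c\in\mathcal C$ outside a set of $(m-1+\alpha)$-dimensional Hausdorff measure zero, there is an $L$ such that
$$W(c)-W(c+\varepsilon\mathbf 1)\le L\varepsilon^\alpha\quad\text{for all }\varepsilon>0 .$$

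**Proof** It suffices to treat, for each $M$, the set $S$ of exceptional points with $\|c\|\le M$ and $W(c)\le M$. Replace $W$ by $\min(W,M)$ on $\mathcal C$ and by $M$ elsewhere. The new function is bounded and nonincreasing on $E^m$, and it is unchanged at and above the points of $S$.

Fix $T>0$ and $0<\varepsilon_0<1$. Each $c\in S$ has an $\varepsilon<\varepsilon_0$ with $W(c)-W(c+\varepsilon\mathbf 1)\ge T\varepsilon^\alpha$. From the closed balls with centers $c$ and radii $3\sqrt m\,\varepsilon$ select a countable disjoint family, with data $c^\nu,\varepsilon_\nu$, whose fivefold enlargements cover $S$.

If $y\perp\mathbf 1$ and $\|y\|\le\varepsilon_\nu$, the segment from $c^\nu+y-\varepsilon_\nu\mathbf 1$ to $c^\nu+y+2\varepsilon_\nu\mathbf 1$ lies in the $\nu$th ball. By monotonicity $W$ falls by at least $T\varepsilon_\nu^\alpha$ along it. On any line parallel to $\mathbf 1$ these segments are disjoint, so the corresponding numbers $T\varepsilon_\nu^\alpha$ add up to at most the oscillation of $W$. Integrating over the lines within distance $M+1$ of the origin gives
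$$\sum_\nu\varepsilon_\nu^{m-1+\alpha}\le C/T,$$
with $C$ independent of $T$ and $\varepsilon_0$. Let $\varepsilon_0\to0$ and then $T\to\infty$. ∎

## 4. The Upper Bounds

A large estimate $\lambda_j$ means that relaxing the $j$th constraint slightly is very profitable when the other constraints carry certain penalties. The difficulty is that those penalties range over a continuum. We overcome it by constructing one monotone function which registers all such profits. In this section we add a constant to $f$ so that $f\ge0$.

**Lemma 2** There is a real nonincreasing function $W$ on $\mathcal C$, bounded below, with the following property. Let $c,K,x$ be as in section 2, let $j$ be any index, and let $\rho$ be either $1$ or $\min_{l\ne j}k_l$. If $\rho\Pi\le A$, then
$$W(c)-W(c+e_j\mathbf 1)\ \ge\ \frac{b}{(\log2\bar k)^{m}}\;\rho^{(m-1)/2}\,(k_je_j^2)^{(m+1)/2},\tag{5}$$
where $b>0$ depends only on $A$ and $m$.

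**Proof** Let $Q=[1,2]^{m-1}$. For an index $j$, a vector $a=(a_l)_{l\ne j}$ of nonnegative integers, and $s\in Q$, put
$$\psi_{j,a}(c,s)=\inf\Big\{f(y)+\tfrac12\sum_{l\ne j}2^{a_l}s_l\,(g_l(y)-c_l)_+^2\ \Big|\ g_j(y)\le c_j\Big\}.$$
This is nonincreasing in $c$ and lies between $0$ and $v(c)$. For $t\in\{1,2^{\min a_l}\}$ and $z\in E^{m-1}$ put
$$\Psi_{j,a,t}(c,z)=\sup_{s\in Q}\Big[\psi_{j,a}(c,s)-\frac{\|s-z\|^2}{2t}\Big].$$
This function is continuous in $z$, nonincreasing in $c$, and lies between $-\frac12\operatorname{dist}(z,Q)^2$ and $v(c)$. With $\mu$ the standard Gaussian measure on $E^{m-1}$, define
$$W(c)=\sum_{j,a,t}(1+\max_l a_l)^{-m}\int\Psi_{j,a,t}(c,z)\,d\mu(z).$$
The weights are summable because $a$ has only $m-1$ components. Hence $W$ is finite, nonincreasing and bounded below.

Now take $c,K,x,j,\rho$ as in the statement. Write $k_l=2^{a_l}s^0_l$ with $1\le s_l^0<2$ for $l\ne j$. One of the permitted values of $t$ satisfies $\rho/2\le t\le\rho$. Fix it, and drop the subscripts from $\psi$ and $\Psi$. Let $\phi$ be the minimum of (1), and put
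$$\delta=\tfrac12k_je_j^2,\qquad p_l=\tfrac12\,2^{a_l}e_l^2\quad(l\ne j).$$
Where $g_j\le c_j$, the function whose infimum is $\psi(c,s^0)$ coincides with (1). At the level $c+e_j\mathbf 1$ the point $x$ competes in the infimum. Thus, for all $s\in Q$,
$$\psi(c,s^0)\ge\phi,\qquad \psi(c+e_j\mathbf 1,s)\le\phi-\delta+(p,s-s^0).\tag{6}$$
It follows that
$$\Psi(c,z)\ge\phi-\frac{\|z-s^0\|^2}{2t},\qquad 
\Psi(c+e_j\mathbf 1,z)\le\phi-\delta+(p,z-s^0)+\frac t2\|p\|^2 .$$
Subtraction gives
$$\Psi(c,z)-\Psi(c+e_j\mathbf 1,z)\ \ge\ \delta-\frac{\|z-s^0+tp\|^2}{2t}.$$
The left side is nonnegative for every $z$, and it is at least $\delta/2$ on the ball with center $s^0-tp$ and radius $\sqrt{t\delta}$. Both $t\|p\|$ and $t\delta$ are at most $t\Pi\le A$. On this ball the density of $\mu$ is therefore bounded below in terms of $A$ and $m$. The integral of the left side is then at least a constant times $\delta(t\delta)^{(m-1)/2}$.

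The other terms of $W(c)-W(c+e_j\mathbf 1)$ are nonnegative, and $1+\max a_l\le\log2\bar k$. This proves (5). ∎

From now on let
$$\gamma_m=\frac{m-1}{2m}.$$

**Theorem 1** For every program and almost every feasible level there is a constant $C$ such that, for all penalty matrices,
$$\|\lambda\|\le C\,\kappa^{\gamma_m}\log2\bar k .$$
For those matrices whose entries are powers of two one also has $\|\lambda\|\le C(\log2\bar k)^m$.

**Proof** By lemma 1, almost every $c\in\mathcal C$ is calm and satisfies $W(c)-W(c+\varepsilon\mathbf 1)\le L\varepsilon$; take one $L$ for both properties. Fix $j$ with $e_j>0$. If $k_j=\underline k$, then $\lambda_j\le\underline k\|e\|\le2L$.

Otherwise $\underline k=\min_{l\ne j}k_l$, and by (4) we may apply lemma 2 with $\rho=\underline k$ and $A=2L^2$. Substituting $e_j=\lambda_j/k_j$, we find
$$\frac{b\,\underline k^{(m-1)/2}}{(\log2\bar k)^m}\Big(\frac{\lambda_j^2}{k_j}\Big)^{(m+1)/2}\le L\,\frac{\lambda_j}{k_j}.$$
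Hence $\lambda_j^m\le(L/b)\,(k_j/\underline k)^{(m-1)/2}(\log2\bar k)^m$, which is the first assertion.

For the second, apply lemma 1 with $\alpha=1$ to
$$W_0(c)=\sum_{j,a}(1+\max_l a_l)^{-m}\,\psi_{j,a}\big(c,(1,\dots,1)\big).$$
When the entries of $K$ are powers of two, $s^0=(1,\dots,1)$ in (6). At almost every level, for a suitable $L$, we therefore have
$$\tfrac12k_je_j^2\,(\log2\bar k)^{-m}\le W_0(c)-W_0(c+e_j\mathbf 1)\le Le_j .$$
Division by $e_j$ completes the proof. ∎

We next measure the exceptional levels. Since $\Pi\le v(c)$, at every feasible level $\|\lambda\|=O(\bar k^{1/2})$. For $0\le\gamma<\frac12$ put
$$\beta(\gamma)=\frac{1-2\gamma}{1-\gamma},\qquad d(\gamma)=\min\Big\{m,\ m-1+\frac{m+1}2\,\beta(\gamma)\Big\}.$$
The function $\beta$ is decreasing, with inverse $\gamma=(1-\beta)/(2-\beta)$, and $\beta(\gamma_m)=2/(m+1)$. Thus $d(\gamma)<m$ precisely when $\gamma>\gamma_m$.

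**Theorem 2** Let $0\le\gamma<\frac12$. For every program, the feasible levels at which $\|\lambda\|/\bar k^{\gamma}$ is unbounded over the penalty matrices form a set of Hausdorff dimension at most $d(\gamma)$.

**Proof** We may suppose $\gamma>\gamma_m$. Choose $\gamma'\in(\gamma_m,\gamma)$, and put $\beta=\beta(\gamma')$ and $\alpha=(m+1)\beta/2<1$. Outside a set of dimension at most $m-1+\alpha=d(\gamma')$, lemma 1 bounds the left side of (5) by $Le_j^\alpha$. Use (5) with $\rho=1$ and $A=v(c)$, and raise it to the power $2/(m+1)$. This gives
$$k_je_j^{2-\beta}\le C(\log2\bar k)^2 .$$
Since $1/(2-\beta)=1-\gamma'$, it follows that $\lambda_j\le C'k_j^{\gamma'}(\log2\bar k)^2=O(\bar k^\gamma)$. Now let $\gamma'$ increase to $\gamma$. ∎

## 5. Programs with Prescribed Pits

The examples are designed in the space of values $(g,f)$. We begin with a hyperplane and dig pits in it.

Let $\delta_0=1$ and $0<\delta_i\le\delta_{i-1}/8$ for $i\ge1$. Let $D_i$ be upper semi-continuous on $E^m$, with $0\le D_i\le\delta_i$. Put
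$$P_i=\{q\mid D_i(q)>0\},\qquad D=\sum_{i\ge1}D_i,\qquad V(q)=-\sum_jq_j-D(q).$$
We say that a program *realizes* $D$ if

(i) for every $x$ there is a $q\in E^m$ with $(g(x),f(x))\ge(q,V(q))$;

(ii) for every $q\in[0,2]^m$ there is an $x$ with $(g(x),f(x))\le(q,V(q))$.

By (ii), all levels in $[0,1]^m$ are then feasible.

**Lemma 3** Some $C^r$ program on $E^n$ realizes $D$ in each of the following cases.

(a) $n>mr$.

(b) $m=2$, $n\ge r+2$, and $s\mapsto D(s,\cdot)$ is Hölder continuous, with an exponent $\alpha\in(r/(n-1),1)$, as a map into the space of functions with finite $C^r$ norm.

**Proof** Both cases use the same construction. Take a rooted tree in which each node has at most $N^\ell$ children, and write $I^-$ for the parent of $I$. Assign the cube $[0,1]^\ell$ to the root. Once a node has a cube, divide the concentric cube of half the side into $N^\ell$ equal closed cubes and assign distinct ones to its children.

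Fix a smooth function $\chi$ with values in $[0,1]$, supported in the interior of the unit cube and equal to 1 on the concentric cube of half the side. Let $\chi_I$ be its scaled copy on the cube of $I$. The copies in generation $\nu$ have disjoint supports and $C^r$ norm $O((2N)^{r\nu})$. Given vectors $z_I\in E^{m+1}$ with $z_I\le z_{I^-}$, form
$$\Phi=z_{\rm root}+\sum_{I\ne{\rm root}}(z_I-z_{I^-})\chi_I .\tag{7}$$
At any point the nodes with $\chi_I>0$ lie on a single branch, and $\chi_I=1$ for each of them except possibly the last. So every value of $\Phi$ either is $\ge z_I$ for some $I$, or is the limit of the $z_I$ along an infinite branch. Each such limit is attained, at the common point of the cubes of the branch.

(a) The set $\Gamma=\{(q,t)\mid q\in[0,2]^m,\ V(q)\le t\le0\}$ is compact. Each of its points therefore lies above a point of the set $\Gamma_0$ of its minimal elements. Enclose $\Gamma$ in a half-open cube and subdivide repeatedly into $M^{m+1}$ equal half-open cubes. The nodes are the cubes which meet $\Gamma_0$, and $z_I$ is the upper corner of $I$.

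Two cubes of one generation which differ by a translation along $(1,\dots,1)$ cannot both meet $\Gamma_0$. A node thus has at most $(m+1)M^m$ children. Take $\ell=n$ and $N=\lceil((m+1)M^m)^{1/n}\rceil$. Because $n>mr$, we have $(2N)^r<M$ for large $M$. Since $z_I-z_{I^-}=O(M^{-\nu})$ in generation $\nu$, the series (7) converges in $C^r$.

Every $z_I$ lies above a point of $\Gamma$. The limits along branches belong to $\Gamma$ and include all of $\Gamma_0$. Hence $(g,f)=\Phi$ satisfies (i) and (ii).

(b) Write $x=(u,y)$ with $y\in E^\ell$, $\ell=n-1$. The $\chi_I$ will depend on $y$ and the $z_I$ on $u$. Choose $H$ so that
$$\|V(s,\cdot)-V(s',\cdot)\|_{C^r}\le H|s-s'|^\alpha\qquad(s,s'\in[0,2]).$$
Choose $N$ so that $N^{\ell\alpha}>(2N)^r$. The nodes are the closed intervals obtained by dividing $[0,2]$ repeatedly into $N^\ell$ equal parts. If $I$ has right endpoint $s_I$, put
$$z_I(u)=\big(s_I,\ u,\ V(s_I,u)+2H|I|^\alpha\big).$$
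Since $2|I|^\alpha\le|I^-|^\alpha$, we have $z_I\le z_{I^-}$. In generation $\nu$ the difference has $C^r$ norm $O(N^{-\ell\alpha\nu})$, so (7) converges in $C^r$. Each $z_I(u)$ lies above the graph of $V$, and the limits along branches are exactly the points $(s,u,V(s,u))$ with $s\in[0,2]$. Again (i) and (ii) hold.

In both cases we finally add to $f$ a smooth nonnegative function which vanishes on $[0,2]^n$ and equals $\|x\|^2$ for large $\|x\|$. This makes $f$ coercive and preserves (i) and (ii). ∎

To see which pit the penalty method selects, introduce
$$\pi_j(t)=\tfrac12k_jt_+^2-t+\frac1{2k_j}.$$
This function is convex and nonnegative, and it equals $\frac12k_j(t-1/k_j)^2$ for $t\ge0$. One checks directly that
$$\pi_j(t)\ge-t,\qquad \pi_j(t)\ge|t|-2/k_j,\tag{8}$$
$$\pi_j(t)\ge\tfrac12k_ja^2\quad\text{if }|t-1/k_j|\ge a\text{ and }0\le a\le1/k_j.\tag{9}$$

**Lemma 4** Let a program realize $D$, and let $c\in[0,1]^m$, $i\ge1$ and $0<\varepsilon\le\delta_i/4$. Suppose that $k_1=\delta_i/(4\varepsilon^2)$, that $\underline k\ge2/\delta_{i-1}$, and that

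(a) $\|q-c\|_\infty\ge3\delta_l$ whenever $q\in P_l$ and $l<i$;

(b) some $p\in[0,2]^m$ satisfies $D_i(p)=\delta_i$, $\ \varepsilon\le p_1-c_1\le2\varepsilon$, and $\sum_{j\ge2}\pi_j(p_j-c_j)\le\delta_i/4$;

(c) every $q\in P_i$ with $\sum_{j\ge2}\pi_j(q_j-c_j)<\delta_i$ has $q_1\le c_1-\delta_i$ or $q_1\ge c_1+\varepsilon/2$.

Then $\lambda_1\ge\delta_i/(8\varepsilon)$.

**Proof** Up to a constant independent of $q$, the expression (1) evaluated at $(g,f)=(q,V(q))$ is
$$T(q)=\sum_j\pi_j(q_j-c_j)-D(q).$$
Since $1/k_1\le\varepsilon$, we have $\pi_1(p_1-c_1)\le2k_1\varepsilon^2=\delta_i/2$. Hence $T(p)\le-\delta_i/4$. Let $x$ minimize (1), and take $q$ as in (i). The expression (1) is nondecreasing in $(g,f)$, so (ii) gives
$$T(q)\le T(p)\le-\delta_i/4 .$$

Outside $P_1\cup\dots\cup P_i$ we have $D\le\delta_i/7$. There is therefore a least $l\le i$ with $q\in P_l$, and $D(q)\le8\delta_l/7$. If $l<i$, then (a) and (8) give $\sum_j\pi_j(q_j-c_j)\ge3\delta_l-2/\underline k\ge2\delta_l$, which would make $T(q)$ positive.

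Thus $l=i$, and
$$\sum_j\pi_j(q_j-c_j)\le\tfrac87\delta_i-\tfrac14\delta_i<\delta_i .$$
By (8) this forces $q_1>c_1-\delta_i$. Then (c) gives $g_1(x)\ge q_1\ge c_1+\varepsilon/2$, and so $\lambda_1\ge k_1\varepsilon/2=\delta_i/(8\varepsilon)$. ∎

## 6. The Lower Bounds

We place the pits on sheared lattices. The light constants $k_2,\dots,k_m$ select a row of pits. The shear ensures that some nearby row has a pit which can be reached by a very slight violation of the heavily penalized first constraint.

Let integers $B_i\ge24m2^i$ and positive numbers $w_i,\delta_i$ be given. Put $h_i=B_iw_i$ and $\eta_i=2\delta_i/B_i^{m-1}$, and suppose that
$$4h_i\le\delta_{i-1},\qquad 16B_i\delta_i\le w_i .\tag{10}$$
Then $\delta_i\le\delta_{i-1}/8$ and $\eta_i\le\delta_i/4$. Let $\Lambda_i$ consist of the points $p$ with
$$p_1=\eta_i\big(\nu_2+B_i\nu_3+\dots+B_i^{m-2}\nu_m\big)+2\delta_i\nu_1,\qquad p_j=w_i\nu_j\quad(j\ge2),$$
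where $\nu_1,\dots,\nu_m$ are integers.

We shall use two kinds of pits. For *point pits*, $D_i$ equals $\delta_i$ on $\Lambda_i$ and zero elsewhere. *Smooth pits* are needed only in section 7, with $m=2$. For them we fix a smooth $\zeta$ supported in $(-1,1)$, with $0\le\zeta\le\zeta(0)=1$, and put
$$D_i(q)=\delta_i\sum_{p\in\Lambda_i}\zeta\Big(\frac{2(q_1-p_1)}{\eta_i}\Big)\,\zeta\Big(\frac{B_i(q_2-p_2)}{w_i}\Big).\tag{11}$$
The terms of this sum have disjoint supports.

Call $\varepsilon$ *admissible at stage $i$* if it is one of $\eta_i,\eta_i/2,\eta_i/4,\dots$ and is at least $(\eta_i)^i/2$. Fix a finite subset of $[h_i,2h_i]$ which comes within $\delta_i$ of every point of that interval. The *matrices of stage $i$* are those for which $k_1=\delta_i/(4\varepsilon^2)$ with $\varepsilon$ admissible, and $1/k_2,\dots,1/k_m$ belong to this subset. They are finite in number, and they satisfy
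$$\bar k=k_1,\qquad \underline k\ge1/(2h_i)\ge2/\delta_{i-1}.$$
Listed stage by stage, they form a schedule which does not depend on the level.

Finally, put
$$G=\{s\in[0,1]\mid \operatorname{dist}(s,w_l\mathbb Z)\ge2w_l/B_l\text{ for all }l\}.$$
The complement of $G$ in $[0,1]$ has measure at most $\sum_l(1/w_l+2)\,4w_l/B_l\le\sum_l12/B_l\le\frac12$.

**Lemma 5** Let a program realize either kind of pits, and let $c\in[0,1]^m$ with $c_2\in G$. Let $\varepsilon$ be admissible at stage $i$, with $\varepsilon=\eta_i$ if the pits are smooth. If $[c_1+\varepsilon,c_1+2\varepsilon]$ contains a multiple of $\eta_i$, then some matrix of stage $i$ with $k_1=\delta_i/(4\varepsilon^2)$ gives $\lambda_1\ge\delta_i/(8\varepsilon)$.

**Proof** We verify the hypotheses of lemma 4. The second coordinate of a point of $P_l$ is within $w_l/B_l$ of $w_l\mathbb Z$, and $3\delta_l\le w_l/B_l$. Hence (a) follows from $c_2\in G$. We now omit the index $i$.

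For $j\ge2$, the condition $h\le w\nu_j-c_j<2h$ allows $B$ consecutive values of $\nu_j$. As these vary, $\nu_2+B\nu_3+\dots+B^{m-2}\nu_m$ runs through $B^{m-1}$ consecutive integers. Since $2\delta=B^{m-1}\eta$, we can make $p_1$ equal to any multiple of $\eta$. So there is a $p\in\Lambda$ with
$$\varepsilon\le p_1-c_1\le2\varepsilon,\qquad h\le p_j-c_j<2h\quad(j\ge2).$$
It lies in $[0,2]^m$. Choose $k_j$ so that $|p_j-c_j-1/k_j|\le\delta$ for $j\ge2$. As $h\ge16B^2\delta$,
$$\sum_{j\ge2}\pi_j(p_j-c_j)\le\frac{m\delta^2}{2h}\le\frac\delta4 ,$$
which is (b).

For (c), let $q$ belong to the pit at $p'\in\Lambda$. If $p'_j\ne p_j$ for some $j\ge2$, then
$$|q_j-c_j-1/k_j|\ge w-w/B-\delta\ge w/2 .$$
By (9) and (10), $\pi_j(q_j-c_j)\ge w^2/(16h)\ge\delta$, so (c) asks nothing of this $q$. Otherwise $p'_1-p_1$ is a multiple of $2\delta$, and $|q_1-p'_1|\le\varepsilon/2$. Then either $q_1\ge c_1+\varepsilon/2$, or $q_1\le c_1+\frac52\varepsilon-2\delta\le c_1-\delta$. ∎

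When $\varepsilon=\eta_i$ the interval in lemma 5 always contains a multiple of $\eta_i$. For every $c\in[0,1]^m$ with $c_2\in G$, each stage therefore contains a matrix for which
$$\lambda_1\ge B_i^{m-1}/16 .\tag{12}$$

**Theorem 3** Let $n>mr$. There exist a $C^r$ program on $E^n$ and a schedule with the following properties.

(a) For each level in a subset of $[0,1]^m$ of measure at least $\frac12$, the schedule has a subsequence, depending on the level, along which
$$\|\lambda\|\ge\kappa^{\gamma_m}/32\qquad\text{and}\qquad\log\kappa/\log\bar k\to1 .$$

(b) For every $\gamma\in[0,\frac12)$, the levels at which $\|\lambda\|/\bar k^\gamma$ is unbounded along the schedule form a set of Hausdorff dimension exactly $d(\gamma)$.

**Proof** Choose in succession $h_i=\delta_{i-1}/4$, an integer $B_i\ge\max(24m2^i,h_i^{-i})$, and
$$w_i=h_i/B_i,\qquad\delta_i=h_i/(16B_i^2).$$
Then (10) holds. Use point pits, the program of lemma 3(a), and the schedule above. As $i\to\infty$,
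$$h_i=B_i^{-o(1)},\qquad\delta_i=B_i^{-2+o(1)},\qquad\eta_i=B_i^{-(m+1)+o(1)} .\tag{13}$$
Also $\log\eta_i/\log\eta_{i-1}\to\infty$, because $B_i\ge B_{i-1}^{\,i}$.

(a) The matrix in (12) has $\bar k=\delta_i/(4\eta_i^2)=B_i^{2m}/h_i$, and so $B_i^{2m}\le\kappa\le2B_i^{2m}$. The assertion follows from (12) and (13).

(b) Theorem 2 gives the upper bound, and (a) settles the case $\gamma<\gamma_m$. Suppose $\gamma\ge\gamma_m$, and fix
$$\tau>\frac{2}{(m+1)\beta(\gamma)}\ge1 .$$
At stage $i$ consider the intervals $[a-2\eta_i^\tau,\,a-\eta_i^\tau]$ with $a\in\eta_i\mathbb Z$. Let $S$ be the set of points of $[0,1]$ which lie in one of them for every sufficiently large $i$.

For large $i$, each interval of stage $i-1$ contains at least $M_i=\lfloor\eta_{i-1}^\tau/(2\eta_i)\rfloor\ge2$ intervals of stage $i$, separated by gaps of at least $\theta_i=\eta_i/2$. A Cantor set built with branching numbers $M_i\ge2$ and gap bounds $\theta_i$ decreasing to zero has dimension at least
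$$\liminf_{i\to\infty}\frac{\log\prod_{l<i}M_l}{-\log(M_i\theta_i)}$$
([11], Example 4.6; the product starts at the first stage used). Here $\log M_{i-1}\sim-\log\eta_{i-1}$, while the denominator is asymptotic to $-\tau\log\eta_{i-1}$. Hence $\dim S\ge1/\tau$.

Let $c\in S\times G\times[0,1]^{m-2}$. For large $i$ there is a multiple $a$ of $\eta_i$ with $\eta_i^\tau\le a-c_1\le2\eta_i^\tau$, and there is an admissible $\varepsilon$ with $\varepsilon\le a-c_1\le2\varepsilon$. By (13),
$$\delta_i=\varepsilon^{\beta'+o(1)},\qquad\text{where }\beta'=\frac2{(m+1)\tau}<\beta(\gamma).$$
Lemma 5 supplies a matrix with $\bar k=\varepsilon^{\beta'-2+o(1)}$ and $\lambda_1\ge\varepsilon^{\beta'-1+o(1)}$. Since $(1-\beta')/(2-\beta')>\gamma$, the ratio $\lambda_1/\bar k^\gamma$ is unbounded.

The dimension of a product is at least the sum of the dimensions of its factors, so these levels have dimension at least $m-1+1/\tau$. Let $\tau$ decrease to its lower limit. ∎

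Thus the exponent in theorem 1 cannot be lowered, whatever power of $\log\bar k$ is allowed, and theorem 2 is exact. We do not claim that the logarithmic factors in theorem 1 are best possible.

For comparison, the cusp $y^2=(x-1)^3$ used in [2] to defeat the multiplier rule produces estimates of order $\bar k^{2/5}$. With two inequality constraints, the levels at which that order is exceeded can have dimension $3/2$ and no more. With six constraints they can have positive measure.

## 7. Bounded Estimates

It remains to decide when the estimates are actually bounded almost everywhere. We first consider a prescribed schedule.

**Theorem 4** Let $n>2r$, and fix a schedule. Its estimates are bounded at almost every feasible level of every $C^r$ program on $E^n$ if and only if $\kappa$ is bounded along the schedule.

**Proof** Sufficiency follows from (4) and lemma 1.

If $\kappa$ is unbounded, pass to a subsequence and renumber the constraints so that $k_1/k_2\to\infty$. We may suppose $m=2$, since further constraints can be taken identically zero, with levels in $[0,1]$. At stage $i$ we select one matrix of the subsequence and put
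$$\varepsilon_i=\frac i{k_1},\qquad\delta_i=\frac{4i^2}{k_1},\qquad w_i=\frac{4i}{\sqrt{k_1k_2}},\qquad P_i=2\delta_i\mathbb Z\times w_i\mathbb Z .$$
Then $k_1=\delta_i/(4\varepsilon_i^2)$, $\varepsilon_i\le\delta_i/4$ and $k_2w_i^2=4\delta_i$. Let $D_i$ equal $\delta_i$ on $P_i$ and zero elsewhere. Let $A_i$ be the set of $c\in E^2$ for which some $p\in P_i$ satisfies
$$\varepsilon_i\le p_1-c_1\le2\varepsilon_i,\qquad|p_2-c_2-1/k_2|\le w_i/4 .\tag{14}$$
This set is periodic, with periods $2\delta_i$ and $w_i$, and it has density $1/(16i)$.

Hold $i$ fixed and move along the subsequence. The quantities $\delta_i$, $w_i$, $\delta_i/w_i$, $k_2w_i$ and $1/\underline k$ all tend to zero. In particular $|A_i\cap S|\to|S|/(16i)$ for each bounded measurable $S$. We can therefore select the matrices in succession so that
$$\delta_i\le\delta_{i-1}/8,\qquad\underline k\ge2/\delta_{i-1},\qquad k_2w_i\le1,\qquad18\delta_i/w_i\le2^{-i-1},$$
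and so that $|A_i\cap S|\ge|S|/(32i)$ for each of the finitely many sets
$$S=[0,1]^2\setminus\bigcup_{l\le t<i}A_t\qquad(1\le l\le i).$$
Since $\prod_{t\ge l}\big(1-\frac1{32t}\big)=0$, almost every point of the square belongs to infinitely many $A_i$.

Discard the points with $\operatorname{dist}(c_2,w_l\mathbb Z)<3\delta_l$ for some $l$. They have measure at most $\sum_l18\delta_l/w_l\le\frac12$, and the remaining points satisfy (a) of lemma 4. Let such a point $c$ belong to $A_i$. The point $p$ of (14) lies in $[0,2]^2$ and has
$$\pi_2(p_2-c_2)\le k_2w_i^2/32=\delta_i/8 ,$$
so (b) holds. If $q\in P_i$ and $q_2\ne p_2$, then (9) gives $\pi_2(q_2-c_2)\ge9k_2w_i^2/32>\delta_i$. If $q_2=p_2$, then $q_1\ge p_1$ or $q_1\le p_1-2\delta_i\le c_1-\delta_i$. So (c) holds as well.

Realize $D$ by lemma 3(a). On a set of levels of measure at least $\frac12$, lemma 4 gives $\lambda_1\ge i/2$ for infinitely many $i$. ∎

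Sufficient smoothness removes the need to restrict the schedule. The amount required is one derivative less than the $C^n$ hypothesis of [4].

**Theorem 5** If $n\le r+1$, then at almost every feasible level of a $C^r$ program on $E^n$ the estimates are bounded along every schedule. If $n\ge r+2$, there exist a $C^r$ program on $E^n$ and a schedule whose estimates are unbounded on a set of levels of positive measure.

**Proof** Let $n\le r+1$. Sard's theorem [12] states that the critical values of a $C^r$ map from $E^n$ to $E^s$ have measure zero when $r\ge\max(1,n-s+1)$. Apply it to each subfamily of two or more constraints. Together with lemma 1, this shows that almost every feasible $c$ has two properties: it is calm, and wherever two or more constraints are active their gradients are independent.

Suppose that at such a level $\|\lambda\|\to\infty$ along a subsequence of some schedule. By (3) and coercivity we may assume that $x$ tends to a feasible point $x^0$. Eventually $e_j=0$ for all constraints inactive at $x^0$. If at most one constraint is active, (3) reads $\frac12k_je_j^2\le Le_j$, and $\lambda$ is bounded. If two or more are active, divide (2) by $\|\lambda\|$ and pass to a limit; the active gradients at $x^0$ are then dependent. Both alternatives are contradictions.

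Now let $n\ge r+2$. As before we may suppose $m=2$. Fix $\alpha\in(r/(n-1),1)$ and use the smooth pits (11). They satisfy $\|D_i(s,\cdot)\|_{C^r}\le C\delta_i(B_i/w_i)^r$ and
$$\|D_i(s,\cdot)-D_i(s',\cdot)\|_{C^r}\le C\delta_i\Big(\frac{B_i}{w_i}\Big)^r\min\Big(1,\frac{|s-s'|}{\eta_i}\Big)\le C\delta_i\Big(\frac{B_i}{w_i}\Big)^r\frac{|s-s'|^\alpha}{\eta_i^\alpha},$$
where $C$ depends only on $\zeta$ and $r$.

At each stage choose $B_i$ and $w_i$ first, with $4B_iw_i\le\delta_{i-1}$. Since $\eta_i=2\delta_i/B_i$ and $\alpha<1$, we can then take $\delta_i$ so small that (10) holds and $\delta_i(B_i/w_i)^r\eta_i^{-\alpha}\le2^{-i}$. Lemma 3(b) now provides a $C^r$ program realizing $D$. By (12), its estimates along the schedule of section 6 are unbounded at every level in $[0,1]\times G$. ∎

In particular, every schedule with unbounded condition numbers has unbounded estimates, on a set of levels of positive measure, for some $C^1$ program in three variables. This cannot occur in two variables, nor for $C^2$ programs in three.

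To sum up, for $C^1$ programs with inequality constraints in arbitrary dimension, the regularity assumption of [2] can be exchanged for a null set of right-hand sides, with the estimates remaining bounded, precisely when the penalty constants remain comparable. When they are unrestricted, the best almost everywhere growth exponent is $(m-1)/2m$.
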